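# A Nonlinear Beveridge–Nelson Theorem for Stochastic Nesterov Acceleration: Geometric Moment Contraction, Heavy Tails, and Random-Walk Approximation with Tight Error

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider partial sums $S_n$ of the iterates of the stochastic Nesterov recursion
$$
Y_k=\Theta_k+\beta(\Theta_k-\Theta_{k-1}),\qquad \Theta_{k+1}=Y_k-\gamma G(Y_k,X_{k+1}).
$$
For a quadratic objective with additive noise, $S_n$ is a random walk plus a tight remainder. We prove that, in distribution, this holds for every geometrically moment contracting (GMC) recursion and for every GMC causal process in $\mathbb R^d$. There is a single Lévy process $L$ such that $S_n$ and $L_n$ can be coupled with $S_n-L_n=O_P(1)$. Contraction of any order $p>0$ suffices. No finite mean, regular variation, anti-clustering, mixing, or irreducibility is assumed. The large jumps of $L$ are distributed as the sum over one excursion from a ball.

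This gives necessary and sufficient conditions for stable and Gaussian limits of averaged iterates from every deterministic start. Under pathwise contraction, the jump law is that of the cumulative response to one gradient sample. For nonquadratic objectives the stable limit can depend on the momentum, and it can fail to exist even under Pareto noise. The proof expands the characteristic function in a Banach algebra of Fourier transforms and controls interactions between large jumps by an entropy inequality.

**Keywords:** stochastic Nesterov acceleration; geometric moment contraction; Beveridge–Nelson decomposition; heavy tails; infinitely divisible approximation; stable limit.

**MSC 2020:** 60F05; 60E07; 60G10; 60J05; 62L20.

## 1. Introduction

With fixed parameters and noisy gradients, Nesterov's method keeps fluctuating, and statistical conclusions are drawn from the average of its iterates. The recursion is
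$$
Y_k=\Theta_k+\beta(\Theta_k-\Theta_{k-1}),\qquad \Theta_{k+1}=Y_k-\gamma G(Y_k,X_{k+1}),\tag{1.1}
$$
where $0\le\beta<1$, $\gamma>0$, $G$ is a stochastic gradient, and $(X_k)$ is i.i.d. Wu (2026) gives explicit conditions under which (1.1) is geometrically moment contracting, including conditions that allow infinite gradient variance.

Under contraction of order two, that paper obtains a central limit theorem for general objectives. Its infinite-variance limit theorem covers only $G(\theta,X_k)=H(\theta-\theta^\star)-\xi_k$. There the decomposition of Beveridge and Nelson (1981) gives
$$
\sum_{k=1}^n(\Theta_k-\theta^\star)=\sum_{k=1}^nH^{-1}\xi_k+O_P(1),\tag{1.2}
$$
which reduces every question about limit laws to one about independent summands. For nonlinear recursions, Remark 10.7 of Wu (2026) calls for three further hypotheses on the unknown stationary process: joint regular variation, anti-clustering, and negligibility of small jumps.

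We show that contraction alone gives a relation like (1.2), in distribution and with the same order of error. Two obstacles must be overcome. First, large values arrive in clusters, which may result from one large innovation or from a long run of expanding maps. Second, without regular variation, the law of a heavy-tailed sum can have lattice structure on many scales. Pointwise estimates of its characteristic function then do not directly control it at resolution $O(1)$.

### 1.1 Main contributions

(i) **Random-walk approximation with tight error.** Theorem 2.2 couples the partial sums of any GMC process with one Lévy process, with error $O_P(1)$. It holds in every dimension and for every order $p>0$ of contraction. The order of the error cannot be improved in general.

(ii) **Necessary and sufficient conditions for limit laws.** Under any linear normalization tending to zero, the sums and the Lévy process have the same subsequential limits. A non-Gaussian stable limit exists exactly when the excursion sum is regularly varying with index below two. A root-$n$ central limit theorem holds exactly when it has finite variance (Corollary 6.1). Under the fractional-moment criteria of Wu (2026), the anti-clustering and small-jump hypotheses can be dropped (Corollary 6.2).

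(iii) **Explicit limits for Nesterov's method.** Under pathwise contraction, Theorem 7.1 identifies the jumps with cumulative impulse responses. Three examples show how the quadratic limit theory fails for other strongly convex objectives.

### 1.2 Positioning relative to the literature

**Heavy-tailed stochastic optimization.** Li, Lou, Richter and Wu (2026, Appendix B) prove stable convergence of constant-step averaged SGD under a regular-variation assumption. Li, Lei, Wei and Wu (2026) study tails of nonlinear SGD iterates at small steps. Wu (2026) and Suvorikova et al. (2026) obtain stable limits for momentum methods on additive quadratics.

**Stable limits under dependence.** Davis and Hsing (1995), Bartkiewicz et al. (2011), and Mikosch and Wintenberger (2014) treat regularly varying sequences. Guivarc'h and Le Page (2008) and Mirek (2011) use spectral methods for affine and asymptotically affine recursions. Jakubowski (1993) characterizes stable convergence through large deviations of long block sums. The closest predecessor is Gouëzel (2010), who shows that for Gibbs–Markov maps the classical i.i.d. conditions characterize weak convergence. In these weak limit theorems the error is small relative to a growing normalization. Our error is tight, and no limit law is assumed to exist.

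**Approximation by independent sums.** Kolmogorov (1956) and Arak and Zaitsev (1988) approximate independent sums by infinitely divisible laws without tail assumptions. Corollary 6.1(iv) is a dependent counterpart. Berkes, Liu and Wu (2014) approximate entire paths of dependent sums, assuming more than two moments.

**Methods.** Passing to excursions is the standard inducing device; see Melbourne and Török (2004). Lemma 4.1 is a form of the Nagaev–Guivarc'h expansion (see Hennion and Hervé, 2004), proved by a recursion in the spirit of Heinrich (1982). Bounding translation distances by entropy increments is a device from random walk theory (Erschler and Karlsson, 2010; Benjamini et al., 2015). We combine these tools in a norm that controls total variation after smoothing.

| Reference | Setting | Conclusion |
|---|---|---|
| Wu (2026), Theorem 10.6 | Quadratic objective, additive noise | Identity (1.2) and stable limit |
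| Mirek (2011) | Asymptotically affine maps, power tails | Stable limit |
| Mikosch and Wintenberger (2014) | Irreducible regularly varying chains | Stable limit |
| Gouëzel (2010) | Gibbs–Markov maps | Characterization of weak convergence |
| This paper | Every GMC process in $\mathbb R^d$ | Random walk plus $O_P(1)$; characterization of limits |

## 2. Setup and the main theorem

Let $(X_k)_{k\in\mathbb Z}$ be i.i.d. and put $\mathcal F_k=\sigma(X_j:j\le k)$. A process $(U_k)$ is *causal* if $U_k$ is a fixed measurable function of $(\dots,X_{k-1},X_k)$. For each $j$, take a copy $X^{[j]}$ of the whole sequence $X$, with all these sequences independent. Let $U_k^{[j]}$ be $U_k$ with $X_i$ replaced by $X_i^{[j]}$ for every $i\le j$. Constants $C,c>0$ and $\rho\in(0,1)$ may change between occurrences, and $O_P(1)$ denotes a tight sequence.

Consider a measurable recursion $Z_k=\Phi_{X_k}(Z_{k-1})$ on a space $E$ with a measurable pseudometric $\varrho:E\times E\to[0,\infty]$. Write $Z_k^z$ for the orbit started at $z$, and $\mathbb E_z$ for the corresponding expectation. Fix $o\in E$, put $V(z)=\varrho(z,o)$, and let $f:E\to\mathbb R^d$ be measurable.

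**Assumption 2.1 (Geometric moment contraction).** The recursion has a causal stationary solution $(Z_k)$ with $\mathbb EV(Z_0)<\infty$. For some $r\in(0,1)$ and $p\in(0,1]$,
$$
\mathbb E\varrho(Z_k^z,Z_k^{z'})\le Cr^k\varrho(z,z'),\qquad |f(z)-f(z')|^p\le C\varrho(z,z').\tag{2.1}
$$

The assumption covers the following two settings.

*Nesterov's recursion.* Take $Z_k=(\Theta_k,\Theta_{k-1})$ and $f(Z_k)=\Theta_k$. Suppose that, for some $p>0$, the causal stationary solution has a finite $p$th moment and
$$
\mathbb E|Z_k^z-Z_k^{z'}|^p\le Cr^k|z-z'|^p.\tag{2.2}
$$
Then Assumption 2.1 holds with $\varrho(z,z')=|z-z'|^{p\wedge1}$ and exponent $p\wedge1$. Theorem 5.5 of Wu (2026) proves these hypotheses for every $\beta<1$ and all small $\gamma$, provided the mean gradient is strongly monotone, $\theta\mapsto G(\theta,X_0)$ is a Lipschitz map into $L^p$, and $p>1$. The other contraction criteria of that paper also imply (2.2).

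*Causal GMC processes.* Let $(U_k)$ be causal with $\mathbb E|U_0|^p<\infty$ and $\mathbb E|U_k-U_k^{[0]}|^p\le Cr^k$, as in Wu and Shao (2004). We may assume $p\le1$. Let $E$ be the space of pasts, let $\Phi_x$ append $x$, and let $f(Z_k)=U_k$. Put
$$
\varrho(z,z')=\sum_{j\ge0}r^{-j/2}\,\mathbb E|f(Z_j^z)-f(Z_j^{z'})|^p .
$$
Then (2.1) holds with rate $r^{1/2}$. The distance between two independent pasts is integrable, so almost every past can serve as $o$.

We now define the excursion sum. Comparison with the stationary orbit gives
$$
\mathbb E_zV(Z_k)\le Cr^kV(z)+C.\tag{2.3}
$$
Hence there are $\ell\ge1$ and $R_0\ge1$ with $\mathbb E_zV(Z_\ell)\le V(z)/2$ whenever $V(z)>R_0$. Fix $R\ge R_0$ at which the distribution function of $V(Z_0)$ has a finite derivative; almost every $R\ge R_0$ qualifies. Put $\mathcal B=\{V\le R\}$ and
$$
\sigma_k=\max\{j<k:Z_j\in\mathcal B\},\qquad
J_k=\mathbf 1\{Z_k\in\mathcal B\}\sum_{j=\sigma_k+1}^kf(Z_j).\tag{2.4}
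$$
The proof of Lemma 3.2 shows that $\sigma_k$ is finite. Finally, let $S_n=\sum_{k=1}^nf(Z_k)$ and $S_n^z=\sum_{k=1}^nf(Z_k^z)$.

**Theorem 2.2 (Nonlinear Beveridge–Nelson theorem).** *Under Assumption 2.1 there is a Lévy process $L$ in $\mathbb R^d$ with the following property. For every $z$ with $V(z)<\infty$, there are couplings of $S_n^z$ and $L_n$, one for each $n$, such that*
$$
S_n^z-L_n=O_P(1).\tag{2.5}
$$
*The same holds for the stationary sums $S_n$.*

*Moreover, there are $K<\infty$ and an orthogonal projection $P$, with $(I-P)J_0\in L^2$, such that the Lévy measure of $L$ is*
$$
\nu(dy)=\mathbf 1\{|y|>K\}\,\mathbb P(PJ_0\in dy),
$$
*and the Gaussian part of $L$ is nondegenerate on the range of $P$. One has $P=I$ unless $\langle a,S_n\rangle-nb$ is tight for some $a\ne0$ and $b\in\mathbb R$. If $J_0$ is integrable, then $\mathbb EL_1=\mathbb EJ_0$.*

**Remark 2.3 (Order of the error).** In (2.5), $O_P(1)$ cannot be replaced by $o_P(1)$, even if arbitrary random walks are allowed. For $U_k=X_k-X_{k-1}$ with nondegenerate bounded $X_k$, the sums have a fixed nondegenerate law. The only tight random walk is zero.

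Sections 3–5 prove the theorem.

## 3. Declustering and the approximating Lévy process

### 3.1 Excursion sums

**Definition 3.1 (Declustered process).** A causal process $(J_k)$ in $\mathbb R^d$ is *declustered* if, for some $q\in(0,1]$ and all $k\ge1$,
$$
\mathbb E|J_0|^q\le C,\qquad \mathbb E|J_k-J_k^{[0]}|^q\le C\rho^k,\tag{3.1}
$$
$$
\mathbb E(|J_k|^q\mid\mathcal F_0)\le C\quad\text{almost surely on }\{J_0\ne0\}.\tag{3.2}
$$

Linear images of a declustered process are declustered.

**Lemma 3.2 (Reduction to excursions).** *The process (2.4) is declustered. Both $S_n-\sum_{k=1}^nJ_k$ and, when $V(z)<\infty$, $S_n^z-S_n$ are $O_P(1)$.*

*Proof.* Let $\tau=\min\{k\ge1:Z_k\in\mathcal B\}$. The choice of $\ell$ gives, by induction,
$$
\mathbb E_z[V(Z_{j\ell});\tau>j\ell]\le2^{1-j}\,\mathbb E_zV(Z_\ell),\qquad j\ge1.
$$
Since $V>1$ outside $\mathcal B$, (2.3) then yields
$$
\mathbb E_z[1+V(Z_k);\tau\ge k]\le C\rho^k\{1+V(z)\}.\tag{3.3}
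$$
Thus the orbit avoids $\mathcal B$ at $i$ given consecutive times with probability at most $C\rho^i$. This holds under stationarity and, at positive times, uniformly over starting points in $\mathcal B$. In particular $\sigma_k$ is finite.

The stationary process $v_k=\sum_{j=\sigma_{k+1}+1}^kf(Z_j)$ satisfies $f(Z_k)=J_k+v_k-v_{k-1}$. Also $\sup_n\mathbb E|S_n^z-S_n|^p<\infty$ by (2.1). This proves both tightness assertions.

By subadditivity,
$$
|J_k|^{p/2}\le\sum_{i\ge0}|f(Z_{k-i})|^{p/2}\,\mathbf 1\{Z_{k-i},\dots,Z_{k-1}\notin\mathcal B\}.
$$
Cauchy–Schwarz bounds the expectation of the $i$th term by $C\rho^{i/2}$, so $\mathbb E|J_0|^{p/2}<\infty$. On $\{Z_0\in\mathcal B\}$ only the terms with $i<k$ occur, and the same bound holds conditionally on $\mathcal F_0$. This proves (3.2) with $q=p/4$.

Now write $Z_i'=Z_i^{[0]}$. By (2.1), the choice of $R$, and (3.3), the following hold outside an event of probability $C\rho^k$:

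- $\varrho(Z_i,Z_i')\le r^{k/4}<|V(Z_i)-R|$ for all $k/2\le i\le k$;
- $Z_i\in\mathcal B$ for some $k/2\le i<k$.

In that case the two orbits visit $\mathcal B$ at the same times in $[k/2,k]$, and $|J_k-J_k^{[0]}|^p\le Ckr^{k/4}$. On the exceptional event, use Cauchy–Schwarz and the moment of order $p/2$. This gives (3.1) with $q=p/4$. ∎

Until the proof of Theorem 2.2, $(J_k)$ is an arbitrary declustered process.

**Lemma 3.3 (Pairs containing a large jump).** *Suppose that $0\le w(y)\le A|y|$ and $\mathbb Ew(J_0)^2\le A^2$. Then, for $k\ge1$ and $x\ge1$,*
$$
\mathbb E[w(J_0)w(J_k);\ |J_0|\vee|J_k|>x]\le CA^2x^{-c}.
$$
*The same holds when $J_k$ is replaced by an independent copy of $J_0$. The constants do not depend on $w$.*

*Proof.* Put $h=x^{q/4}\le x$. Since $w(0)=0$, (3.2) gives
$$
\mathbb E[w(J_0)^2;|J_k|>h]\le CA^2h^{-q}.
$$
By Cauchy–Schwarz, the event $\{|J_k|>h\}$ therefore contributes at most $CA^2h^{-q/2}$. The event $\{|J_0|>x,\ |J_k|\le h\}$ contributes at most
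$$
Ah\,\mathbb E[w(J_0);|J_0|>x]\le CA^2hx^{-q/2}.
$$
The independent case is identical. ∎

### 3.2 The covariance correction

For $x\ge1$ define
$$
T_xy=y\min\{1,(2-|y|/x)_+\},\qquad M_x=I+\mathbb E[J_0J_0^{\mathsf T};|J_0|\le2x].
$$
The map $T_x$ is $3$-Lipschitz. The ellipsoids $\mathcal E_x=\{a:\langle a,M_xa\rangle\le1\}$ decrease to
$$
\mathcal E_\infty=\{a:|a|^2+\mathbb E\langle a,J_0\rangle^2\le1\}.
$$
This set spans the subspace $\mathcal H=\{a:\langle a,J_0\rangle\in L^2\}$. Define the quadratic forms
$$
C_k^x(a)=\operatorname{Cov}(\langle a,T_xJ_0\rangle,\langle a,T_xJ_k\rangle),\qquad
\Gamma_x(a)=\sum_{k\ge1}C_k^x(a)-\tfrac12\{\mathbb E\langle a,T_xJ_0\rangle\}^2 .
$$
For $a\in\mathcal H$ we also allow $x=\infty$, with $T_\infty y=y$. Let $\Gamma$ be $\Gamma_\infty$ composed with the orthogonal projection onto $\mathcal H$.

**Lemma 3.4 (Convergence of the correction).** *For $a\in\mathcal H$, the covariances $C_k^\infty(a)$ decay geometrically. Moreover,*
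$$
\sup_{a\in\mathcal E_x}|\Gamma_x(a)-\Gamma(a)|\to0\qquad(x\to\infty).\tag{3.4}
$$

*Proof.* Since $J_k^{[0]}$ is independent of $J_0$, (3.1) gives
$$
|C_k^x(a)|\le2x|a|^2\,\mathbb E\min\{4x,3|J_k-J_k^{[0]}|\}\le C|a|^2x^2\rho^k.\tag{3.5}
$$
Let $1\le x\le x'\le\infty$ and $a\in\mathcal E_{x'}$. Lemma 3.3 with $w(y)=|\langle a,y\rangle|\mathbf 1\{|y|\le2x'\}$ gives
$$
|C_k^{x'}(a)-C_k^x(a)|\le Cx^{-c},
$$
and the same bound for the difference of the squared means. The choice $x=\min\{x',\rho^{-k/4}\}$ shows that $|C_k^{x'}(a)|\le C\rho_1^k$ for some $\rho_1<1$, uniformly in $x'$ and $a\in\mathcal E_{x'}$. Summing the smaller of the two bounds over $k$ yields
$$
|\Gamma_{x'}(a)-\Gamma_x(a)|\le Cx^{-c/2},\qquad a\in\mathcal E_{x'},\quad 1\le x\le x'.
$$

Suppose that $x_j\to\infty$, $a_j\in\mathcal E_{x_j}$, and $a_j\to a$. Then $a\in\mathcal E_\infty$. For fixed $x$, the last display and the continuity of $\Gamma_x$ give
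$$
\limsup_j|\Gamma_{x_j}(a_j)-\Gamma(a)|\le Cx^{-c/2}.
$$
Let $x\to\infty$. Since $\Gamma(a_j)\to\Gamma(a)$, compactness of $\mathcal E_1$ proves (3.4). ∎

For $a\in\mathcal H$, put $s^2(a)=\mathbb E\langle a,J_0\rangle^2+2\Gamma(a)$. Geometric decay of the covariances gives
$$
\operatorname{Var}\langle a,J_1+\dots+J_n\rangle=ns^2(a)+O(1).\tag{3.6}
$$
Thus $s^2\ge0$, and $\mathcal N=\{a\in\mathcal H:s^2(a)=0\}$ is a subspace. **Until the proof of Theorem 2.2 we assume $\mathcal N=\{0\}$.**

Define a symmetric matrix $\Sigma$ by
$$
\langle a,\Sigma a\rangle=\mathbb E[\langle a,J_0\rangle^2;|J_0|\le K]+2\Gamma(a).
$$
For each unit vector $a$, the right side increases with $K$ to a positive or infinite limit. By compactness of the sphere, we can fix $K$ so that $\Sigma$ is positive definite. Let $\nu$ be the law of $J_0$ restricted to $\{|y|>K\}$. Let $L$ be the Lévy process with $\mathbb Ee^{\mathrm i\langle t,L_m\rangle}=e^{m\psi(t)}$, where
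$$
\psi(t)=\mathrm i\,\mathbb E[\langle t,J_0\rangle;|J_0|\le K]-\tfrac12\langle t,\Sigma t\rangle+\int(e^{\mathrm i\langle t,y\rangle}-1)\,\nu(dy).\tag{3.7}
$$

## 4. Characteristic functions in a Banach algebra

For $\delta>0$, let $\mathcal A_\delta$ consist of the restrictions to $\{|t|\le\delta\}$ of Fourier transforms of finite complex measures on $\mathbb R^d$. Its norm is
$$
\|F\|=\inf\{\|\mu\|_{\rm var}:\widehat\mu(t)=F(t)\text{ for }|t|\le\delta\}.
$$
As a quotient of the measure algebra by a closed ideal, $\mathcal A_\delta$ is a commutative unital Banach algebra. Decreasing $\delta$ does not increase norms.

Write $e(y)$ for the function $t\mapsto e^{\mathrm i\langle t,y\rangle}$, which has norm one. Multiplication by a smooth cutoff and scaling show that the function $t\mapsto\langle t,y\rangle$ has norm at most $C\delta|y|$. Taylor's formula gives
$$
e(y)-\sum_{j<s}\frac{(\mathrm i\langle t,y\rangle)^j}{j!}=\frac{(\mathrm i\langle t,y\rangle)^s}{s!}\,\widehat\mu_{s,y},\tag{4.1}
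$$
where $\mu_{s,y}$ is a probability measure on the segment $[0,y]$. In particular,
$$
\|e(y)-e(y')\|\le\min\{2,C\delta|y-y'|\}.\tag{4.2}
$$
Expectations in $\mathcal A_\delta$ are Bochner integrals. Put $\phi_n=\mathbb Ee(J_1+\dots+J_n)$, with $\phi_0=1$.

### 4.1 A renewal expansion

**Lemma 4.1 (Approximate multiplicativity).** *For small $\delta$, there is $\lambda\in\mathcal A_\delta$ with $\|\lambda-1\|\le1/2$ and $\lambda(0)=1$ such that*
$$
\kappa_n:=\phi_n-\lambda\phi_{n-1}\quad\text{satisfies}\quad\|\kappa_n\|\le C\rho^n,\qquad n\ge1.
$$

*Proof.* Fix $n$. For $j\le k\le n$, put $\Pi(j,k)=\prod_{k<i\le n}e(J_i^{[j]})$. For $j<k$, telescoping gives
$$
\Pi(j,k)=\Pi(k,k)+\sum_{l=k+1}^nD(j,k,l)\,\Pi(k,l),
$$
where
$$
D(j,k,l)=\{e(J_l^{[j]})-e(J_l^{[k]})\}\prod_{k<i<l}e(J_i^{[j]}).
$$
Start from $\phi_n=\mathbb E[e(J_1^{[0]})\Pi(0,1)]$ and iterate until a factor $\Pi(l,l)$ appears. That factor depends only on $X^{[l]}$ and $X_{l+1},\dots,X_n$. It is independent of the preceding factors and has mean $\phi_{n-l}$. Therefore
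$$
\phi_n=\sum_{l=1}^nB_l\phi_{n-l},\qquad
B_l=\sum\mathbb E\Big[e(J_1^{[0]})\prod_{i=2}^sD(k_{i-2},k_{i-1},k_i)\Big].\tag{4.3}
$$
The second sum runs over all $s\ge1$ and all chains $0=k_0<k_1<\dots<k_s=l$ with $k_1=1$.

The norm of the factor with index $i$ is at most
$$
d_i=\big\|e(J_{k_i}^{[k_{i-2}]})-e(J_{k_i}^{[k_{i-1}]})\big\|.
$$
By (3.1) and (4.2), $(\mathbb Ed_i^2)^{1/2}\le\epsilon\rho_0^{k_i-k_{i-1}}$, where $\epsilon=C\delta^{q/2}$ and $\rho_0<1$ does not depend on $\delta$.

The variable $d_i$ depends only on $X^{[k_{i-2}]}$, $X^{[k_{i-1}]}$, and the $X_j$ with $k_{i-2}<j\le k_i$. Hence the $d_i$ with even index are independent, as are those with odd index. Cauchy–Schwarz and summation over chains give
$$
\|B_l\|\le\epsilon(1+\epsilon)^{l-2}\rho_0^{l-1},\qquad l\ge2.
$$

Fix $\max\{\rho_0,1/2\}<\rho_1<\rho_2<1$. As $\delta\to0$, both $\|B_1-1\|$ and $\sup_{l\ge2}\rho_1^{-l}\|B_l\|$ tend to zero. On the ball $\|\lambda-1\|\le1-\rho_2$ one has $\|\lambda^{-1}\|\le1/\rho_2$. For small $\delta$, the map $\lambda\mapsto\sum_{l\ge1}B_l\lambda^{1-l}$ is therefore a contraction of this ball into itself. Let $\lambda$ be its fixed point.

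Put $A_j=\sum_{l>j}B_l\lambda^{j-l}$. Then $\sum_{j\ge1}\|A_j\|\rho_2^{-j}\le1/2$ for small $\delta$. Comparing coefficients of formal power series in $z$ gives
$$
1-\sum_{l\ge1}B_lz^l=(1-\lambda z)\Big(1+\sum_{j\ge1}A_jz^j\Big).
$$
By (4.3), $1+\sum_{n\ge1}\kappa_nz^n$ is the inverse of the last factor. The Neumann series gives $\|\kappa_n\|\le2\rho_2^n$. Evaluation at $t=0$ and $n\to\infty$ show that $\lambda(0)=1$. ∎

### 4.2 Smoothing by the Lévy process

For real $m\ge0$, define
$$
\|F\|_m=\|Fe^{m\psi}\|,\qquad \omega_m(y)=\|e(y)-1\|_m .
$$
These quantities are nonincreasing in $m$, and
$$
\|F_1F_2\|_{m_1+m_2}\le\|F_1\|_{m_1}\|F_2\|_{m_2}.\tag{4.4}
$$

**Lemma 4.2 (Three smoothing bounds).**

*(a) For $m>0$, $\|\langle t,y\rangle\|_m\le C|y|m^{-1/2}$. For $s=1,2,3$, the left side of (4.1) has $\|\cdot\|_m$-norm at most $C|y|^sm^{-s/2}$.*

*(b) If $1\le x\le m^{1/6}$, then $\|\langle t,y\rangle\|_m\le C|M_x^{-1/2}y|\,m^{-1/2}$.*

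*(c) For $m\ge2$, $\mathbb E\,\omega_m(J_0)^2\le Cm^{-1}\log m$.*

*Proof.* We use $\|\mathbb E[Ue(L_m)]\|\le\mathbb E|U|$ for scalar random variables $U$.

(a) Let $W_m\sim N(0,m\Sigma)$ be the Gaussian part of $L_m$. Then
$$
\mathbb E[\langle a,W_m\rangle e(L_m)]=\mathrm im\langle t,\Sigma a\rangle e^{m\psi}.
$$
Take $a=\Sigma^{-1}y$. The second assertion follows from (4.1) and (4.4).

(b) Put $\widetilde M=\Sigma+\int_{|y|\le2x}yy^{\mathsf T}\nu(dy)$, so that $\widetilde M\succeq cM_x\succeq cI$. Let $U$ be $\langle a,W_m\rangle$ plus the centered sum of $\langle a,y\rangle$ over the jumps $y$ of $L$ up to time $m$ with $|y|\le2x$. Then $\mathbb EU^2=m\langle a,\widetilde Ma\rangle$. The Mecke formula for the Poisson process of jumps gives
$$
\mathbb E[Ue(L_m)]=me^{m\psi}\Big\{\mathrm i\langle t,\Sigma a\rangle+\int_{|y|\le2x}\langle a,y\rangle\{e(y)-1\}\,\nu(dy)\Big\}.
$$
Replace $e(y)-1$ by $\mathrm i\langle t,y\rangle$ and apply (a). This yields
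$$
\|\langle t,\widetilde Ma\rangle\|_m\le\langle a,\widetilde Ma\rangle^{1/2}m^{-1/2}+C|a|x^3m^{-1}\le C\langle a,\widetilde Ma\rangle^{1/2}m^{-1/2}.
$$
Take $a=\widetilde M^{-1}y$.

(c) By monotonicity we may assume that $m$ is an integer. Let $Q_1,\dots,Q_{m+1}$ be the sums of the jumps of $L$ in successive unit intervals, and put $U=L_m+Q_{m+1}$. Subadditivity gives $\mathbb E|U|^q\le Cm$. Comparison with the density proportional to $\exp(-|u|^q/m)$ bounds the differential entropy $\mathsf h(U)$ by $C\log m$.

The $Q_i$ are i.i.d. and enter $U$ symmetrically. The chain rule for mutual information therefore gives
$$
(m+1)\,\mathsf I(Q_{m+1};U)\le\mathsf I(Q_1,\dots,Q_{m+1};U)=\mathsf h(U)-\mathsf h(W_m)\le C\log m.
$$
Put $\Delta(y)=\|\mathcal L(L_m+y)-\mathcal L(U)\|_{\rm var}$. Pinsker's inequality yields
$$
\mathbb E\Delta(Q_{m+1})^2\le2\,\mathsf I(Q_{m+1};U)\le Cm^{-1}\log m.
$$
Since $\nu$ has mass at most one, the law of $Q_{m+1}$ dominates $e^{-1}(\delta_0+\nu)$. Also $\omega_m(y)\le\Delta(y)+\Delta(0)$. Hence $\int\omega_m^2\,d\nu\le Cm^{-1}\log m$. On $\{|J_0|\le K\}$, apply (a). ∎

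Part (c) says that, after smoothing, a typical jump has the same effect as in the finite-variance case, up to a logarithm. Lemma 3.3 gains a power of the truncation level, which absorbs this logarithm.

## 5. Proof of the approximation theorem

**Proposition 5.1 (Comparison of exponents).** *Let $\eta=\log\lambda-\psi$, with the logarithm defined by its power series. Then $m\|\eta\|_m\to0$ as $m\to\infty$.*

*Proof.* Write $F_1\approx F_2$ if $\|F_1-F_2\|_{3m}=o(1/m)$; both sides may depend on $m$. Put
$$
g_k=e(J_k)-1,\qquad\bar g=\mathbb Eg_0,\qquad N=\lceil C_0\log m\rceil,\qquad u=N^2m^{-1/2}.
$$
Choose $C_0$ so that $\rho^N\le m^{-2}$ for the rates in Lemma 4.1 and (3.5).

*Step 1: products of three jumps are negligible.* Lemma 4.2(c) and Cauchy–Schwarz give
$$
\mathbb E\big[\|g_j\|_m\|g_k\|_m\big]\le Cm^{-1}\log m.\tag{5.1}
$$
By Lemma 4.2(a), $\omega_m(y)\le\min\{2,C|y|m^{-1/2}\}\le C|y|^qm^{-q/2}$. For $0<j<k$, condition on $\mathcal F_j$. Since $g_j=0$ when $J_j=0$, (3.2) gives
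$$
\mathbb E\big[\|g_0\|_m\|g_j\|_m\|g_k\|_m\big]\le Cm^{-1-q/2}\log m.\tag{5.2}
$$

*Step 2: expansion of $\log\lambda$.* With $E_k=e(J_{k+1}+\dots+J_N)$,
$$
E_0=1+\sum_{k=1}^Ng_kE_k=1+\sum_{k=1}^Ng_k+\sum_{1\le j<k\le N}g_jg_kE_k.
$$
We have $\phi_N=\mathbb EE_0$ and $\phi_{N+1}-\phi_N=\mathbb E[g_0E_0]$. Hence $\bar g$, $\phi_N-1$, and $\phi_{N+1}-1$ are $O(u)$ in $\|\cdot\|_m$. By (4.4), (5.1), and (5.2),
$$
\|\phi_N-1-N\bar g\|_{2m}+\|\phi_{N+1}-\phi_N-\bar g\|_{2m}\le Cu^2,
$$
$$
\phi_{N+1}-\phi_N\approx\bar g+\sum_{k=1}^N\mathbb E[g_0g_k].
$$
The definition of $\kappa_{N+1}$ gives the two identities
$$
\begin{aligned}
\lambda-1&=(\phi_{N+1}-1)-\lambda(\phi_N-1)-\kappa_{N+1}\\
&=(\phi_{N+1}-\phi_N)-(\lambda-1)(\phi_N-1)-\kappa_{N+1}.
\end{aligned}
$$
The first shows that $\|\lambda-1\|_m\le Cu$. The second then shows that $\|\lambda-1-\bar g\|_{2m}\le Cu^2$. Since $u^3=o(1/m)$, it follows that
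$$
(\lambda-1)(\phi_N-1)\approx N\bar g^2,\qquad(\lambda-1)^2\approx\bar g^2,\qquad(\lambda-1)^3\approx0.
$$
Substitution into the second identity and the logarithmic series yields
$$
\log\lambda\approx\bar g+\sum_{k=1}^N\big(\mathbb E[g_0g_k]-\bar g^2\big)-\tfrac12\bar g^2.\tag{5.3}
$$

*Step 3: pair interactions are quadratic.* Let $x=m^{1/8}$. We compare $g_0g_k$ with $-\langle t,T_xJ_0\rangle\langle t,T_xJ_k\rangle$ in $\|\cdot\|_{2m}$. On $\{|J_0|\vee|J_k|\le x\}$, Lemma 4.2(a) bounds their difference by $Cx^3m^{-3/2}$.

On the complement, each has norm at most $w(J_0)w(J_k)$, where
$$
w(y)=\omega_m(y)+\|\langle t,T_xy\rangle\|_m\le C|y|m^{-1/2}.
$$
The definition of $M_x$ gives $\mathbb E|M_x^{-1/2}T_xJ_0|^2\le d$. Thus Lemma 4.2(b,c) gives $\mathbb Ew(J_0)^2\le Cm^{-1}\log m$. Lemma 3.3 now yields
$$
\big\|\mathbb E[g_0g_k]+\mathbb E[\langle t,T_xJ_0\rangle\langle t,T_xJ_k\rangle]\big\|_{2m}\le Cm^{-9/8}+Cx^{-c}m^{-1}\log m.
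$$
The same argument with independent copies treats $\bar g^2$. The $O(\log m)$ resulting errors in (5.3) sum to $o(1/m)$. By (3.5), the terms of $\Gamma_x$ with $k>N$ are also negligible. Therefore
$$
\log\lambda\approx\bar g-\Gamma_x(t).
$$

*Step 4: removal of the truncation.* Diagonalization relative to $M_x$ gives orthonormal vectors $v_1,\dots,v_d$ with
$$
\Gamma_x(t)-\Gamma(t)=\sum_{j=1}^d\mu_j\langle t,M_x^{1/2}v_j\rangle^2,\qquad\max_j|\mu_j|=\sup_{\mathcal E_x}|\Gamma_x-\Gamma|.
$$
By Lemma 4.2(b), each square has $\|\cdot\|_{2m}$-norm at most $C/m$. Hence $\Gamma_x(t)\approx\Gamma(t)$ by (3.4).

Finally, by (3.7), $\bar g-\Gamma(t)-\psi$ is the expected third-order Taylor remainder of $e(J_0)$ on $\{|J_0|\le K\}$. Its $\|\cdot\|_m$-norm is $O(m^{-3/2})$. Thus $\log\lambda\approx\psi$. ∎

**Theorem 5.2 (Total variation after a fixed smoothing).** *Let $(J_k)$ be declustered with $\mathcal N=\{0\}$. There is a random vector $\zeta$, independent of $(J_k)$ and $L$, such that*
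$$
\big\|\mathcal L(J_1+\dots+J_n+\zeta)-\mathcal L(L_n+\zeta)\big\|_{\rm var}\to0.
$$

*Proof.* If $F=\widehat\mu$ and $F(0)=0$, then $F=\int\{e(y)-1\}\,\mu(dy)$. By dominated convergence, (4.2), and Lemma 4.2(a),
$$
\|F\|\to0\quad(\delta\to0),\qquad\|F\|_m\to0\quad(m\to\infty).\tag{5.4}
$$

Put $\varepsilon(m)=m\|\eta\|_m$. By Proposition 5.1, there is $m_0$ with $\varepsilon(m)\le1/6$ for $m\ge m_0$. Since $\eta(0)=0$, we may restrict all functions to a smaller ball so that also $m_0\|\eta\|\le1/6$. The earlier estimates survive restriction, and now $\varepsilon(m)\le1/6$ for every $m$. By (4.4) and $k!\ge(k/e)^k$,
$$
\|\lambda^n-e^{n\psi}\|\le\sum_{k\ge1}\frac{n^k}{k!}\|\eta\|_{n/k}^k\le\sum_{k\ge1}\{3\,\varepsilon(n/k)\}^k\to0,
$$
by dominated convergence. In particular $\sup_n\|\lambda^n\|<\infty$.

Next, $\phi_n=\lambda^n+\sum_{j=1}^n\kappa_j\lambda^{n-j}$. Since $\kappa_j(0)=0$, (5.4) and the last display give $\|\kappa_j\lambda^{n-j}\|\to0$ for each fixed $j$. Lemma 4.1 supplies a summable bound. Consequently $\|\phi_n-e^{n\psi}\|\to0$.

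Choose $\zeta$ with characteristic function supported in $\{|t|\le\delta\}$; a product of rescaled Fejér densities will do. If $\widehat\mu=\phi_n-e^{n\psi}$ on this ball, the difference of laws in the statement equals $\mu*\mathcal L(\zeta)$. Its variation norm is therefore at most $\|\phi_n-e^{n\psi}\|$. ∎

*Proof of Theorem 2.2.* By Lemma 3.2 it suffices to treat the sums of a declustered process. Suppose first that $\mathcal N=\{0\}$. Theorem 5.2 and maximal coupling give, with probability tending to one,
$$
J_1+\dots+J_n=L_n+\zeta'-\zeta,
$$
where $\zeta$ and $\zeta'$ have the same fixed law. This proves (2.5) with $P=I$.

In general, let $P$ be the orthogonal projection onto $\mathcal N^\perp$. Then $(I-P)J_0\in L^2$. By (3.6), the centered sums of $(I-P)J_k$ are bounded in $L^2$. The process $(PJ_k)$ in $\mathcal N^\perp$ is declustered and has trivial null space. Apply the first case to it and add the drift $\mathbb E[(I-P)J_0]$. The description of $L$ and of its mean follows from (3.7). ∎

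## 6. Initialization-robust limit theory

Convergence of Lévy measures below is tested against bounded continuous functions that vanish near the origin.

**Corollary 6.1 (Characterization of limit laws).** *Let Assumption 2.1 hold and let $V(z)<\infty$.*

*(i) For matrices $A_n\to0$ and vectors $b_n$, the sequences $A_n(S_n^z-b_n)$ and $A_n(L_n-b_n)$ converge in law along the same subsequences, with the same limits.*

*(ii) Let $\Lambda\ne0$ be the Lévy measure of an $\alpha$-stable law, $0<\alpha<2$, and let $a_n\to\infty$. Then $(S_n^z-b_n)/a_n$ converges to this law for some $b_n$ if and only if*
$$
n\,\mathbb P(J_0/a_n\in\cdot)\to\Lambda.\tag{6.1}
$$

*(iii) The sequence $(S_n^z-b_n)/\sqrt n$ is tight for some $b_n$ if and only if $\mathbb E|J_0|^2<\infty$. In that case $(S_n^z-n\mathbb EJ_0)/\sqrt n$ has a Gaussian limit.*

*(iv) If $P=I$, then $\sup_D|\mathbb P(S_n^z\in D)-\mathbb P(L_n\in D)|\to0$, where $D$ ranges over convex Borel sets.*

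*Proof.* Part (i) follows from (2.5).

Condition (6.1) implies that $|J_0|$ has a regularly varying tail and that $a_n=n^{1/\alpha+o(1)}$. It is therefore unchanged when a vector with a finite moment of order greater than $\alpha$ is added to $J_0$. In particular it is equivalent to $n\nu(a_n\,\cdot)\to\Lambda$.

Infinitely divisible laws converge exactly when their Lévy measures, truncated covariances, and drifts do (Sato, 1999, Theorem 8.7). This gives necessity in (ii). For sufficiency, $n\Sigma/a_n^2\to0$, and Karamata's theorem gives
$$
\lim_{\epsilon\downarrow0}\limsup_n\,na_n^{-2}\int_{|y|\le\epsilon a_n}|y|^2\nu(dy)=0.
$$
The drifts are matched by the choice of $b_n$.

A random walk is tight at scale $\sqrt n$, after centering, exactly when its steps have finite variance. For $L$ this means $\int|y|^2\nu(dy)<\infty$, which proves (iii).

For (iv), the Gaussian part shows that $L_n$ lies within distance $h$ of the boundary of a convex set with probability at most $Ch/\sqrt n$. The supremum is thus at most $\mathbb P(|S_n^z-L_n|>h)+Ch/\sqrt n$. Let $n\to\infty$ and then $h\to\infty$. ∎

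The next result applies whether heavy tails come from the innovations or from random curvature. Joint regular variation with index $\alpha$ means here that $\mathbb P(|Z_0|>x)$ is regularly varying with index $-\alpha$, and that for each $k$ the law of $(Z_0,\dots,Z_k)/x$ given $|Z_0|>x$ converges as $x\to\infty$.

**Corollary 6.2 (Regular variation alone suffices).** *Suppose that (1.1) satisfies (2.2) with $p\ge1$ and that its stationary state is jointly regularly varying with index $\alpha\in(1,2)$. Let $n\mathbb P(|Z_0|>a_n)\to1$. Then, for every initial pair $z$, the sequence $a_n^{-1}\{S_n^z-n\mathbb Ef(Z_0)\}$ converges to the same, possibly degenerate, $\alpha$-stable law.*

*Proof.* Take $V(z)=|z|$. Put $A=\sum_{j=1}^\tau f(Z_j)$ and $U=A\mathbf 1\{Z_0\notin\mathcal B\}$. By (3.3), $\mathbb E(|U|\mid Z_0)\le C|Z_0|$. Stationarity shows that $A$ has the law of $f(Z_0)+U$. Decomposing by excursion length shows that $A\mathbf 1\{Z_0\in\mathcal B\}$ has the law of $J_0$.

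Hence $\mathbb EJ_0=\mathbb Ef(Z_0)$. With $\chi_t(y)=e^{\mathrm i\langle t,y\rangle}-1-\mathrm i\langle t,y\rangle$, we also obtain
$$
\mathbb E\chi_t(J_0/x)=\mathbb E\big[\chi_t(\{f(Z_0)+U\}/x)-\chi_t(U/x)\big].\tag{6.2}
$$
Since $|\nabla\chi_t(y)|\le|t|\min\{2,|t||y|\}$, the absolute value of the integrand has conditional expectation at most
$$
C\min\{|Z_0|/x,\ |Z_0|^2/x^2\}
$$
given $Z_0$, uniformly for bounded $t$. Divide (6.2) by $\mathbb P(|Z_0|>x)$. By Karamata's theorem, the event $|Z_0|/x\notin(\epsilon,1/\epsilon)$ contributes $O(\epsilon^{2-\alpha}+\epsilon^{\alpha-1})$ as $x\to\infty$.

On $\{Z_0\notin\mathcal B\}$, (2.3) and (3.3) give
$$
\mathbb E\Big(\Big|U-\sum_{j=1}^kf(Z_j)\Big|\;\Big|\;Z_0\Big)\le C\rho^k|Z_0|+Ck.
$$
Joint regular variation therefore implies that $(Z_0,U)/x$, given $|Z_0|>\epsilon x$, converges in law. The limiting law of $|Z_0|/x$ is continuous, and the integrand in (6.2) is bounded and continuous where $|Z_0|/x<1/\epsilon$. Letting $\epsilon\downarrow0$ shows that
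$$
c(t)=\lim_{x\to\infty}\frac{\mathbb E\chi_t(J_0/x)}{\mathbb P(|Z_0|>x)}
$$
exists. It is homogeneous of degree $\alpha$ and bounded on the unit sphere, hence continuous at zero.

The characteristic exponent of $(L_n-n\mathbb EL_1)/a_n$ is $n\mathbb E\chi_{Pt}(J_0/a_n)+O(n/a_n^2)$, which tends to $c(Pt)$. Lévy's continuity theorem and Corollary 6.1(i) complete the proof. ∎

## 7. Impulse responses and explicit stable limits

Assume now that (1.1) contracts pathwise: for some norm on $\mathbb R^{2d}$ and some $r<1$, almost every map $\Phi_x$ is $r$-Lipschitz. Corollary 7.2 and Theorem 7.3 of Wu (2026) give sufficient conditions in terms of bounds on the sample Hessians. Fix a reference point $\theta^\star$, put $\xi_k=-G(\theta^\star,X_k)$, and assume $\mathbb E|\xi_0|^p<\infty$ for some $p>0$.

Let $\Theta^{(j)}$ be the orbit started from $(\theta^\star,\theta^\star)$ at time $j$. The cumulative response to the sample $X_j$ is
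$$
\Psi_j=\sum_{k\ge j}\big(\Theta_k^{(j-1)}-\Theta_k^{(j)}\big).
$$

We say that the noise is *additive* if $G(\theta,X_k)=\nabla F(\theta)-\xi_k$ with $\nabla F(\theta^\star)=0$. In this case, let $(\theta_k)$ be the noiseless Nesterov orbit with $\theta_0=\theta^\star$ and $\theta_1=\theta^\star+\gamma x$, and put
$$
\mathcal R(x)=\sum_{k\ge1}(\theta_k-\theta^\star).
$$

**Theorem 7.1 (Jumps are impulse responses).** *Under pathwise contraction, Theorem 2.2 and Corollary 6.1 hold for $\sum_{k=1}^n(\Theta_k-\theta^\star)$ with $J_0$ replaced by $\Psi_1$.*

*For additive noise, $\Psi_1-\mathcal R(\xi_1)\in L^{2p}$. If also $2p>\alpha$, the stable limit in Corollary 6.1(ii) holds if and only if*
$$
n\,\mathbb P\{\mathcal R(\xi_1)/a_n\in\cdot\}\to\Lambda.\tag{7.1}
$$

*Proof.* Contraction gives $|\Theta_k^{(j-1)}-\Theta_k^{(j)}|\le Cr^{k-j}|\xi_j|$. Telescoping in $j$ yields
$$
\Big|\sum_{k=1}^n(\Theta_k^{(0)}-\theta^\star)-\sum_{j=1}^n\Psi_j\Big|\le C\sum_{j=1}^nr^{n-j}|\xi_j|=O_P(1).
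$$
A different initialization changes the sum by $O_P(1)$.

The process $(\Psi_{-k})$ is causal for the reversed innovations $(X_{-k})$. Replacing $X_0,X_1,\dots$ changes $\Psi_{-k}$ by at most $Cr^k|\xi_{-k}|$. Also $|\Psi_{-k}|\le C|\xi_{-k}|$, and $\xi_{-k}$ is independent of $X_0,X_1,\dots$ for $k\ge1$. Thus $(\Psi_{-k})$ is declustered. The proofs of Theorem 2.2 and Corollary 6.1 use no other property of $(J_k)$.

For additive noise, put $U_k=\sum_{i=2}^kr^{k-i}|\xi_i|$ and take $x=\xi_1$. Both $|\Theta_k^{(0)}-\theta_k|$ and $|\Theta_k^{(1)}-\theta^\star|$ are at most $CU_k$. Hence
$$
|\Psi_1-\mathcal R(\xi_1)|\le C\sum_{k\ge1}\min\{r^k|\xi_1|,U_k\}.
$$
By independence, the $k$th minimum has $2p$th moment at most $r^{kp}\,\mathbb E|\xi_1|^p\,\mathbb EU_k^p\le Cr^{kp}$. The sum therefore lies in $L^{2p}$. As in the proof of Corollary 6.1, it does not affect (6.1) when $2p>\alpha$. ∎

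For a quadratic objective, $\mathcal R(x)=H^{-1}x$, and (7.1) gives the limit $H^{-1}S_\alpha$ of Wu (2026), where $S_\alpha$ is the stable limit of the noise sums. More generally, suppose that $s^{-1}\nabla F(\theta^\star+s\theta)$ converges for every $\theta$ as $s\to\infty$. By dominated convergence, $\mathcal R(sx)/s$ then converges to the response for the limiting field.

The following examples have $d=1$ and $\theta^\star=0$. All difference quotients of $F'$ lie in $[1,3/2]$. For this interval, the endpoint certificate in Section 11.2 of Wu (2026) gives pathwise contraction at $(\beta,\gamma)=(0.8,0.9)$. Contraction at $\beta=0$ and $0<\gamma\le1$ is immediate.

**Example 7.2 (The Hessian at the optimum gives the wrong limit).** Let $F'(\theta)=\theta+\frac12\tanh\theta$, the nonlinear model in the experiments of Wu (2026). The limiting field is the identity, so $\mathcal R(x)\sim x$. After centering, the stable limit is $S_\alpha$. Linearization at the optimum would give $\frac23S_\alpha$.

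**Example 7.3 (Momentum changes the limit).** Let $F'(\theta)=\theta$ for $\theta\ge0$ and $F'(\theta)=3\theta/2$ for $\theta<0$. Then $\mathcal R(x)=x\mathcal R(1)$ for $x>0$. Write $y_k$ for the noiseless look-ahead points. Summing the recursion gives $\sum_{k\ge1}y_k=\mathcal R(x)$ and $\sum_{k\ge1}F'(y_k)=x$. Thus
$$
\mathcal R(1)=1+\tfrac12\sum_{k\ge1}\max\{-y_k,0\}.
$$
Take $\gamma=0.9$. At $\beta=0$, every $y_k$ is positive and $\mathcal R(1)=1$. At $\beta=0.8$, we have $y_2=-0.4284$, so $\mathcal R(1)>1.21$. For noise whose only heavy tail is on the right, momentum enlarges the scale of the stable limit by more than 21 percent.

**Example 7.4 (Pareto noise without a limit law).** Let
$$
F'(\theta)=\theta\big(\tfrac54+\tfrac1{10}\sin\log|\theta|\big),\qquad\beta=0,\qquad\gamma=\tfrac12 .
$$
The function $\mathcal R$ is odd, continuous, and strictly increasing. It satisfies
$$
\mathcal R(e^{2\pi}x)=e^{2\pi}\mathcal R(x),\qquad\mathcal R(x)=\gamma x+\mathcal R\big(x-F'(\gamma x)\big).
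$$
The second relation shows that $\mathcal R$ is not linear, since $F'$ is not.

Let the noise be symmetric with $\mathbb P(|\xi_1|>x)=x^{-\alpha}$ for $x\ge1$, where $0<\alpha<2$. For large $x$, the function $x^\alpha\,\mathbb P(|\mathcal R(\xi_1)|>x)$ is nonconstant and periodic in $\log x$. The tail of $\Psi_1$ has order $x^{-\alpha}$, so a nondegenerate limit would have to be $\alpha$-stable. Condition (7.1) excludes this. No centering and no normalization $a_n\to\infty$ give a nondegenerate limit, although (2.5) still holds.

## 8. Discussion and extensions

Once contraction has been verified, the law of the sum of the iterates is that of a random walk, up to a tight error. The algorithm, the objective, and the noise enter only through the step law of that walk. For additive infinite-variance noise, this law reflects the objective far from its minimizer. Confidence procedures for constant-step methods therefore cannot in general be calibrated by the local Hessian, and momentum can affect first-order statistical accuracy.

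The theorem has two limitations. It gives no rate in Theorem 5.2, because (3.4) is proved by compactness. It also uses a separate coupling for each $n$ and does not bound the maximum error along a path. Any fixed number of times can be coupled jointly: replacing the past at the start of each increment makes the increments independent at a tight cost. Quantitative versions, and versions for polynomially decaying dependence, are not addressed here.
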